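# Searching an Exponentially Long Feasible Curve with Quadratically Many Two-Phase Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-phase methods for nonlinear programming take tangent steps on nonzero level sets of the constraints, in the hope of avoiding long trajectories along a curved feasible set. We determine how much this can save for $n-1$ equality constraints in $n$ variables. We assume that a feasible point is known, as are two zeros of the constraints that enclose the feasible part of the constraint curve. The Jacobian must be uniformly surjective on certain level sets determined by the chord between these zeros, and an error bound must hold for the remaining, convex, constraints. Let $\kappa$ be the product of the condition number, the curvature and the length of the chord. The feasible curve can have length exponential in $\kappa$. Nevertheless, our algorithm finds an $\varepsilon$-stationary point of a smooth nonconvex objective with $O(\kappa^2)$ evaluations, plus a term almost linear in $\log(1/\varepsilon)$, in every dimension and every norm. Conversely, in the sup-norm and at accuracy $2^{-\Theta(\kappa)}$, every randomized algorithm makes either $2^{\Omega(\kappa)}$ evaluations or $\Omega(\kappa^2)$ evaluations at points whose infeasibility exceeds a fixed constant. In that regime the complexity is therefore $\Theta(\kappa^2)$ if infeasibility is unrestricted, and $2^{\Theta(\kappa)}$ if all evaluations are nearly feasible.

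**Key Words:** Nonlinear programming, feasible methods, inexact restoration, continuation, evaluation complexity, lower bounds.

## 1 Introduction

The subject of this paper is the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad C(x)=0,\quad x\in\Omega, \tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^{n-1}$ have continuous derivatives and $\Omega$ is closed and convex. The Jacobian of $C$ is written $A(x)$. There may be many variables, but there is only one degree of freedom. Such a problem arises when a system of state equations depends on one design parameter. It also arises in each curvilinear search of the Generalized Reduced Gradient method (GRG), whatever the number of degrees of freedom of the original problem.

Gradient projection, GRG and gradient restoration (Refs. 1–3) stay close to the feasible set. Martínez (Ref. 4) took up the objection that this forces long trajectories when the constraints are very curved. He proved global convergence for a two-phase model that allows large infeasibility, and this model led to Inexact Restoration (Ref. 5). A convergence theorem, however, does not say how much infeasibility saves or how it should be used. The usual complexity bounds do not say so either. Under regularity assumptions, they are of order $\varepsilon^{-2}$ both for feasible methods (Ref. 6) and for infeasible ones (Refs. 7–9).

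For functions of one variable, bisection needs only $O(\log(1/\varepsilon))$ evaluations (Refs. 10–11). To apply it to (1), one must be able to produce a point of the curve lying between two distant ones. Continuation methods do this by tracing the curve, at a cost governed by its length (Refs. 12–13). Restoring an infeasible point is much cheaper, since damped Newton methods have a cost linear in the curvature (Ref. 14; see Ref. 15 for lower bounds). But restoration does not tell us where along the curve it has arrived.

We prove two results under the assumptions of Section 2. These require a feasible point, two known zeros of $C$ enclosing the feasible part of the curve, regularity of a family of level sets of $C$, and an error bound for $\Omega$ with constant $\mu$. Let $\kappa$ be the product of the condition number, the curvature and the distance between the two zeros, and let $\Lambda=\log_2(4/(\mu\varepsilon))$.

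(i) A deterministic algorithm finds an approximate stationary point, no worse than the initial point, with $O(\kappa^2+\Lambda\log\Lambda)$ evaluations of the constraints and $O(\kappa+\Lambda)$ evaluations of the objective (Theorem 6.1). The bounds do not depend on the length of the curve, the dimension or the norms.

(ii) In the sup-norm, with bounded condition number, a linear objective and $\varepsilon=\mu=2^{-\Theta(\kappa)}$, every randomized algorithm needs either $2^{\Omega(\kappa)}$ evaluations or $\Omega(\kappa^2)$ evaluations at which $\|C(x)\|$ exceeds a fixed constant (Theorem 8.1).

So the quadratic bound is optimal in this regime, and a fixed proportion of the evaluations of an optimal algorithm must be highly infeasible. To our knowledge, both results are new. The restriction to one degree of freedom cannot be removed from (i). With two, deterministic algorithms need $\Omega(\varepsilon^{-1/2})$ evaluations even when the feasible set is a square (Ref. 16).

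Several ingredients are borrowed. Tangent steps on nonzero level sets come from Ref. 4. Predictor–corrector steps and the scaling of a residual to zero are standard in continuation (Ref. 12). Our bracketing rule and the two-branch objective in the lower bound are variants of those in Ref. 10. Hidden paths go back to Ref. 17, and the labeling of their points by codewords to Ref. 18. Repeated multiplication of an angle is the mechanism behind Nesterov's Chebyshev–Rosenbrock function (Ref. 19).

Section 2 contains the assumptions and the idea of the method, which is stated in Section 3. Section 4 compares neighboring level curves. Sections 5 and 6 prove (i). The difficult problems are built in Section 7, and (ii) is proved in Section 8. Section 9 discusses the scope of the results.

## 2 Assumptions and Motivation

The spaces $\mathbb R^n$ and $\mathbb R^{n-1}$ carry arbitrary norms. Matrices have the induced norm and gradients the dual norm. We write $M_c=\{x: C(x)=c\}$, so that the feasible set is $F=M_0\cap\Omega$. An evaluation of $f$ or $C$ includes its first derivatives. Distances to $\Omega$ are available at no cost.

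The data include a point $x^0\in F$ and two points $b,b'\in M_0$ with $\|b-b'\|\le1$. The segment joining $b$ and $b'$ is called the *chord*. Define

$$\Sigma=\{\theta\, C(x):\ 0\le\theta\le1,\ x\text{ on the chord}\},\qquad W=C^{-1}(\Sigma).$$

The constants $K,L\ge1$ and $\mu\in(0,1]$ below are known, and $\kappa=KL$.

**Assumption 2.1.** *For each $x\in W$ and $r\in\mathbb R^{n-1}$, the system $A(x)d=r$ has a solution with $\|d\|\le\|r\|$. On the chord, $\|A(x)\|\le K$.*

**Assumption 2.2.** *On each ball of radius $1/L$ centered in $W$, the Jacobian $A$ is $L$-Lipschitz, $\nabla f$ is $1$-Lipschitz and $\|\nabla f\|\le1$.*

By Assumption 2.1, the component of $M_0$ containing $x^0$ is a curve. We denote it by $\gamma$.

**Assumption 2.3.** *The curve $\gamma$ is not a closed loop. It contains $b$ and $b'$, and all its points in $\Omega$ lie on the arc between them.*

**Assumption 2.4.** *If $x$ lies on $\gamma$ and $\operatorname{dist}(x,\Omega)\le\mu$, then $\operatorname{dist}(x,F)\le\operatorname{dist}(x,\Omega)/\mu$.*

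The constants equal to $1$ only fix the units of $x$, $C$ and $f$. In other units, with surjectivity constant $\sigma$ and chord length $D$, we have $\kappa=(K/\sigma)(L/\sigma)D$.

Here is a typical situation in which Assumption 2.3 holds. Suppose that $C$ is smooth and $A$ is uniformly surjective on $\mathbb R^n$. Then $C$ is a trivial fibration (Ref. 20), so $M_0$ is a single curve homeomorphic to a line. Suppose also that $\Omega$ lies between two hyperplanes $x_1=\text{constant}$, and that on each of them the square system $C=0$ has exactly one solution, which is nonsingular. These two solutions can be taken as $b$ and $b'$.

Let $0<\varepsilon\le1$. A point $x\in F$ is *$\varepsilon$-stationary* if $\langle\nabla f(x),d\rangle\ge-\varepsilon\|d\|$ for all $d$ in the Bouligand tangent cone of $F$ at $x$. In the interior of $\Omega$, this means that the gradient of the Lagrangian has norm at most $\varepsilon$ for some multiplier. An *$\varepsilon$-solution* is a point within distance $\varepsilon$ of an $\varepsilon$-stationary point.

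A first idea would be to bisect the chord and restore its points. But the restored points need not occur along $\gamma$ in the same order, and minimization by bracketing depends on that order.

We use *excursions* instead. An excursion leaves $M_0$, moves the residual along a segment from $0$ to some $c\in\Sigma$, and brings it back to $0$. At every step it also advances a short distance along the tangent. Two points traveling through the same level curves cannot exchange their order without coming close, and when they are close the tangent steps determine which one leads.

It follows that each excursion returns ahead of its starting point. It also stays ahead of the previous excursion, provided that their values of $c$ are close. If $c$ runs through the residuals on the chord, then $O(\kappa)$ excursions of $O(\kappa)$ steps pass the whole feasible arc. The outward and return paths of one excursion thus enclose a solution. We locate it by restoring from points between these two paths, starting one level closer to feasibility each time.

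## 3 Description of the Algorithm

We first change units. Put $\lambda=10^{-7}$ and $\alpha=\lambda/(2L)$. Replace $C(x)$, $f(x)$ and $\Omega$ by $2C(\alpha x)/\alpha$, $f(\alpha x)/\alpha$ and $\Omega/\alpha$. These units are used in Sections 3–6. The bounds on $f$ and Assumptions 2.3–2.4 remain valid, and an $\varepsilon$-solution in the new units gives one in the old units.

A ball of radius $1000$ centered in $W$ will be called *good*. In a good ball,

$$\|A(y)-A(y')\|\le\lambda\|y-y'\|, \tag{2}$$

and

$$\text{each system } A(y)d=r \text{ has a solution with } \|d\|\le\|r\|. \tag{3}$$

Indeed, at the center there is a solution with $\|d\|\le\|r\|/2$, and $A$ changes by at most $10^{-4}$ in the ball, so iterative refinement gives (3).

Let $t(y)$ be the unit vector in the null space of $A(y)$ for which the matrix $A(y)$, bordered by the row $t(y)^T$, has a determinant of prescribed sign. Define $g(y)=\langle\nabla f(y),t(y)\rangle$, and choose the sign so that $g(x^0)\le0$. The basic step is

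$$S(x,c,\tau)=x+\tau\,t(x)+d,\qquad A(x)d=c-C(x),\quad \|d\|\le\|c-C(x)\|, \tag{4}$$

where $d$ is selected by any fixed rule. It combines a tangent step with a Newton step toward the level $c$.

Let $J=\lceil4\kappa/\lambda\rceil$, and let $x_0=b,x_1,\dots,x_J=b'$ be equally spaced on the chord. In the new units the chord has length at most $1/\alpha$, and $\|A\|\le2K$ on it. Hence

$$\|x_i-x_{i-1}\|\le1,\qquad\|C(x_i)-C(x_{i-1})\|\le1,\qquad\|C(x_i)\|\le J. \tag{5}$$

Put $\ell=\varepsilon/10$ and $\eta=10^{-5}\mu\varepsilon^2$. To *polish* a point $y$ is to repeat $y\leftarrow S(y,0,0)$ until $\|C(y)\|\le\eta/2$. For a polished point, let $V(y)=f(y)$ if $\operatorname{dist}(y,\Omega)\le\eta$, and $V(y)=+\infty$ otherwise.

An ordered pair $(p,q)$ of polished points is a *bracket* if

$$V(p)\le\min\{V(q),f(x^0)\}\quad\text{and}\quad g(p)\le0,$$

or

$$V(q)\le\min\{V(p),f(x^0)\}\quad\text{and}\quad g(q)\ge0.$$

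Its *best point* is $p$ if the first condition holds and $q$ otherwise.

If $(p,q)$ is a bracket and $y$ is polished, then $(p,y)$ or $(y,q)$ is a bracket. For instance, let $p$ be the best point. If $V(y)<V(p)$ and $g(y)\le0$, then $(y,q)$ is a bracket, and in all other cases $(p,y)$ is one.

**Algorithm 3.1**

**Step 1.** *Initialize*

Set $p=x^0$ and form the list $C(x_1),\dots,C(x_J),C(x_{J-1}),\dots,C(x_0)$.

**Step 2.** *Make an excursion*

Take the next vector $c$ from the list and put $c_j=(j/J)c$. Set $u_0=p$ and compute

$$u_j=S(u_{j-1},c_j,20),\qquad j=1,\dots,J.$$

Set $z_J=u_J$ and compute

$$z_{j-1}=S(z_j,c_{j-1},20),\qquad j=J,\dots,1.$$

Polish $z_0$. If $V(z_0)<V(p)$ and $g(z_0)\le0$, set $p\leftarrow z_0$ and repeat Step 2.

**Step 3.** *Narrow the last excursion*

Set $p_j=u_j$ and $q_j=z_j$ for all $j$. For $k=J,\dots,1$, do the following if $\|p_k-q_k\|>100$.

Compute $y_k,\dots,y_0$ by Algorithm 3.2. If this sequence joined the sequence $p$ or the sequence $q$, it replaces the terms $0,\dots,k$ of the one that it joined. Otherwise, polish $y_0$. The new sequence then replaces $q_0,\dots,q_k$ if $(p_0,y_0)$ is a bracket, and $p_0,\dots,p_k$ if not.

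**Step 4.** *Bisect*

Set $(p,q)=(p_0,q_0)$. While $\|p-q\|>\ell$, obtain $y$ by polishing $(p+q)/2$, and replace $(p,q)$ by one of $(p,y)$ and $(y,q)$ that is a bracket. Return the best point of the final bracket.

The list in Step 1 traverses the chord in both directions because we do not know which of $b$ and $b'$ lies in the direction of descent.

**Algorithm 3.2**

**Step 1.** Set $y_k=S(p_k,c_k,\|p_k-q_k\|/2)$ and $j=k-1$.

**Step 2.** Compute $y=S(y_{j+1},c_j,0)$. If $\|y-p_j\|\le20$, set $y_i=p_i$ for all $i\le j$ and stop; the sequence has *joined* $p$. Otherwise, if $\|y-q_j\|\le20$, join $q$ in the same way and stop.

**Step 3.** Set $y_j=y$. If $j=0$, stop. Otherwise, set $j\leftarrow j-1$ and go to Step 2.

## 4 Order is Preserved between Neighboring Level Curves

For $x\in W$, let $\gamma_x$ be the integral curve of $t$ with $\gamma_x(0)=x$. It has unit speed and stays in $M_{C(x)}$. The first lemma shows that level curves are almost straight in good balls. Part (b) also shows that $\gamma_x$ is unique and defined on all of $\mathbb R$.

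**Lemma 4.1.**

*(a) Let $\operatorname{dist}(y,W)\le500$ and $\rho=\|C(y)-c\|\le2$. The iteration $y\leftarrow S(y,c,0)$ converges to a point of $M_c$ within $1.01\rho$ of $y$. Each iteration reduces a residual $\rho$ to at most $\lambda\rho^2/2$.*

*(b) The field $t$ is $2\lambda$-Lipschitz in each good ball. For $x\in W$ and $|s|\le1000$,*

$$\|\gamma_x(s)-x-s\,t(x)\|\le\lambda s^2. \tag{6}$$

*(c) If $c\in\Sigma$, $x,y\in M_c$ and $\|x-y\|\le500$, then $y=\gamma_x(s)$ for some $|s|\le1.01\|x-y\|$.*

**Proof.** Part (a) follows from (2), (3) and Taylor's formula, on summing the step lengths.

For (b), we have $\|A(y)t(y')\|\le\lambda\|y-y'\|$. By (3), $t(y')=a\,t(y)+e$ with $\|e\|\le\lambda\|y-y'\|$, and so $\big||a|-1\big|\le\|e\|$. Since $t$ is continuous, $a>0$ when $y'$ is near $y$. This proves the Lipschitz bound locally, and hence on the whole ball. Integration gives (6).

For (c), let $\pi$ be a linear functional of norm $1$ with $\pi(t(x))=1$. By (6) and the intermediate value theorem, there is $|s|\le1.01\|x-y\|$ such that $d=y-\gamma_x(s)$ satisfies $\pi(d)=0$. Both $y$ and $\gamma_x(s)$ lie in $M_c$, within $505$ of $x$. Hence $\|A(x)d\|\le505\lambda\|d\|$, and $d=a\,t(x)+e$ with $\|e\|\le505\lambda\|d\|$. Applying $\pi$ gives $|a|\le\|e\|$. Thus $\|d\|\le1010\lambda\|d\|$, so $d=0$. □

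A computed point lies only approximately on its intended level. We call the limit in Lemma 4.1(a) its *shadow*. Polishing does not change the shadow, and a polished point is within $\eta$ of it. The next lemma describes the step (4) in terms of shadows.

**Lemma 4.2.** *Let $c,c'\in\Sigma$, $\|c-c'\|\le1$ and $0\le\tau\le101$. Suppose that $\|C(\tilde x)-c\|\le10^{-3}$ and that $\tilde x$ has shadow $x\in M_c$. Then $\tilde y=S(\tilde x,c',\tau)$ satisfies $\|C(\tilde y)-c'\|\le10^{-3}$, and its shadow $y$ satisfies*

$$\|y-\gamma_x(\tau)\|\le2. \tag{7}$$

**Proof.** In (4) we have $\|d\|\le1.001$, so the new residual is at most $\lambda(103)^2/2<10^{-3}$. Both computed points are within $0.002$ of their shadows. Now (7) follows from (4) and Lemma 4.1(b). □

By (5) and induction, this lemma applies to every step of the excursions. We shall see that it also applies in Algorithm 3.2. From here to the end of Lemma 6.1, the name of a computed point stands for its shadow. Distances measured by the algorithm differ from the corresponding distances between shadows by less than $0.01$.

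The following lemma is the basis of the analysis. It holds however far apart $x$ and $y$ are along their curve.

**Lemma 4.3.** *Let $c,c'\in\Sigma$ with $\|c-c'\|\le1$. Let $x\in M_c$, $y=\gamma_x(s)$ with $s\ge0$, and $x',y'\in M_{c'}$. Suppose that*

$$e:=\|x-x'\|+\|y-y'\|\le60.$$

*Then $y'=\gamma_{x'}(s')$ for some $s'$ such that*

$$|s'-s|\le e+1\ \text{ if } s\le400,\qquad s/2\le s'\le2s\ \text{ if } s>400.$$

*In particular,*

$$s'\ge\min\{s-e-1,\ 200\}. \tag{8}$$

**Proof.** Suppose first that $s\le400$. In this case we allow $e\le100$. Since $\|x'-y'\|\le500$, Lemma 4.1(c) gives $y'=\gamma_{x'}(s')$ with $|s'|\le505$. By (6),

$$\|s't(x')-s\,t(x)\|\le e+\lambda(400^2+505^2).$$

Also, $\|t(x')-t(x)\|\le200\lambda$. Therefore $|s'-s|\le e+1$.

If $s>400$, divide the arc into $k=\lceil s/400\rceil\le s/200$ equal pieces. By Lemma 4.1(a), each interior division point is within $2$ of a point of $M_{c'}$. Apply the first case to each piece and add the results. This gives $|s'-s|\le e+5k\le60+s/40\le s/2$. □

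None of the curves that we use is a closed loop. To see this, suppose that $\gamma_x$ is injective and $\|x-x'\|\le30$, where the levels of $x$ and $x'$ are as in Lemma 4.3. If $\gamma_{x'}$ were periodic, then $x'=\gamma_{x'}(s)$ for some $s>400$. The lemma would give $x=\gamma_x(s')$ with $s'>0$, a contradiction. Every point considered below is connected to $x^0$ by such moves and by moves along level curves, so the claim follows from Assumption 2.3.

We may therefore define the *gap* $[x,y]$ as the unique $s$ with $y=\gamma_x(s)$. We say that $y$ is *ahead* of $x$ if $[x,y]\ge0$. Gaps are additive along a curve, and $\|x-y\|\le|[x,y]|$.

## 5 The Excursions Produce a Bracket

We begin by comparing the outward and return paths of one excursion.

**Lemma 5.1.** *In every excursion, consecutive points are within distance $22$. Moreover, $[u_j,z_j]\ge35$ for $j<J$, and $[u_0,z_0]\le60\cdot2^J$.*

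**Proof.** The first claim follows from (7). Let $\delta_j=[u_j,z_j]$, so that $\delta_J=0$. Suppose that $\delta_j\ge0$, and apply Lemma 4.3 to the pairs

$$(u_j,\ \gamma_{z_j}(20))\quad\text{and}\quad(\gamma_{u_{j-1}}(20),\ z_{j-1}).$$

Here $s=\delta_j+20$ and, by (7), $e\le4$. Thus $15\le s'\le2s$. Since $\delta_{j-1}=s'+20$, we obtain $35\le\delta_{j-1}\le2\delta_j+60$. The remaining claims follow by induction. □

Next we compare successive excursions. The lemma is purely geometric, and the test on $V$ plays no part in it.

**Lemma 5.2.** *Suppose that $b'$ is ahead of $b$. Starting at a point of $\gamma$ ahead of $b$, make $J$ successive excursions with $c=C(x_1),\dots,C(x_J)$. The last one ends at a point $z_0$ with $[b',z_0]\ge6$.*

**Proof.** Write $u^i_j$ and $z^i_j$ for the points of excursion $i$, and put $c^i_j=(j/J)C(x_i)$. By (5), changing $i$ or $j$ by one changes $c^i_j$ by at most $1$. Since $c^0_j=0$, we may define every $z^0_j$ to be the starting point. Then, for all $i\ge0$,

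$$\|z^i_{j-1}-\gamma_{z^i_j}(\tau_i)\|\le2,\qquad\text{where }\tau_0=0\text{ and }\tau_i=20\text{ for }i\ge1. \tag{9}$$

We have $[x_0,z^0_J]\ge0$. We shall prove that $[x_{i-1},z^{i-1}_J]\ge0$ implies $[x_i,z^i_J]\ge6$.

By Lemma 4.1(a), choose $w_j\in M_{c^i_j}$ within $2$ of $z^{i-1}_j$, with $w_0=z^{i-1}_0=u^i_0$. From (9) and Lemma 4.1(b),

$$\|w_{j-1}-\gamma_{w_j}(\tau_{i-1})\|\le2+2+3=7.$$

Suppose that $[w_{j-1},u^i_{j-1}]\ge0$, which is true for $j=1$. Apply (8) to the pairs

$$(w_{j-1},\ \gamma_{u^i_{j-1}}(20))\quad\text{and}\quad(\gamma_{w_j}(\tau_{i-1}),\ u^i_j).$$

Here $s\ge20$ and $e\le9$, so $[w_j,u^i_j]\ge\tau_{i-1}+10\ge10$. By induction on $j$, we get $[w_J,u^i_J]\ge10$.

Now apply (8) to $(x_{i-1},z^{i-1}_J)$ and $(x_i,w_J)$, with $e\le3$. This gives $[x_i,w_J]\ge-4$. Since $z^i_J=u^i_J$, we conclude that $[x_i,z^i_J]\ge6$.

In particular, $[b',z^J_J]\ge6$. The last excursion lies entirely in $M_0$, because $C(x_J)=0$. By (7) and Lemma 4.3, each of its return steps advances by at least $17$. □

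**Theorem 5.1.** *Step 2 of Algorithm 3.1 ends after at most $2J$ excursions. At that moment, $(u_0,z_0)$ is a bracket.*

**Proof.** Let $y$ be a polished point with $V(y)<\infty$ whose shadow lies on $\gamma$. The shadow is within $2\eta$ of $\Omega$. By Assumption 2.4 and Lemma 4.1(c),

$$\text{the shadow of } y \text{ is within arc length } 3\eta/\mu \text{ of a feasible point.} \tag{10}$$

By Lemma 5.1, every excursion starts ahead of $x^0$, and hence ahead of whichever of $b$ and $b'$ comes first on $\gamma$. So Lemma 5.2 applies to one half of the list, with the roles of $b$ and $b'$ exchanged if it is the second half. If that half is completed, its last point is at least $6$ beyond all the feasible points of $\gamma$, by Assumption 2.3. By (10) its value is $+\infty$, and Step 2 ends.

Throughout Step 2 we have $V(p)\le f(x^0)$ and $g(p)\le0$. When the step ends, either $V(z_0)\ge V(p)$, or $V(z_0)<V(p)$ and $g(z_0)>0$. In both cases $(p,z_0)$ is a bracket. □

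## 6 The Algorithm Finds an Approximate Stationary Point

The bracket of Theorem 5.1 may enclose an exponentially long arc. We now show that Step 3 reduces this arc to bounded length.

**Lemma 6.1.** *At the end of Step 3, $(p_0,q_0)$ is a bracket and $19\le[p_0,q_0]\le200$.*

**Proof.** We claim that the following properties hold when stage $k$ begins.

(a) In each of the sequences $p_0,\dots,p_k$ and $q_0,\dots,q_k$, consecutive points are within distance $25$.

(b) We have $[p_j,q_j]\ge19$ for $j<k$, and $0\le[p_k,q_k]\le200$.

(c) The pair $(p_0,q_0)$ is a bracket.

For $k=J$, they follow from Lemma 5.1 and Theorem 5.1. Assume them for some $k\ge1$, and put $\delta=[p_k,q_k]$. By (6), the distance tested in Step 3 differs from $\delta$ by less than $0.02$. If the stage is skipped, then $\delta\le101$.

Otherwise $\delta\ge99$, and the tangent step in Algorithm 3.2 has length at most $101$. By (7) and Lemma 4.3, both $[p_k,y_k]$ and $[y_k,q_k]$ lie between $45$ and $104$.

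Suppose that $[p_{j+1},y_{j+1}]\ge19$ and $[y_{j+1},q_{j+1}]\ge19$, and let $y$ be the next point computed. Then $\|y-y_{j+1}\|\le2$. By (a) and (8), with $e\le27$,

$$[p_j,y]\ge-9,\qquad[y,q_j]\ge-9.$$

If neither joining test succeeds, both gaps exceed $19$ in absolute value. So both exceed $19$, and the induction on $j$ continues. If a test succeeds, the joined point is within $23$ of $y_{j+1}$. In either case the new sequence satisfies (a).

After the replacement, each gap at a level $j<k$ is either an old gap or one of those just bounded below by $19$. If the new sequence joined an old one, the bracket is unchanged. If it did not, the replacement rule selects a bracket.

Whether or not the stage was skipped, we now have $0\le[p_k,q_k]\le104$. Lemma 4.3, with $e\le50$, gives $[p_{k-1},q_{k-1}]\le155$. This proves the claim for $k-1$, and stage $k=1$ gives the lemma. □

**Theorem 6.1.** *Under Assumptions 2.1–2.4, Algorithm 3.1 returns an $\varepsilon$-solution $x$ with $f(x)\le f(x^0)$. With $\Lambda=\log_2(4/(\mu\varepsilon))$, it uses*

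$$O(\kappa^2+\Lambda\log\Lambda)\ \text{ evaluations of } C\qquad\text{and}\qquad O(\kappa+\Lambda)\ \text{ evaluations of } f.$$

*The implied constants are absolute.*

**Proof.** Consider a bisection in Step 4. Let $\delta$ be the gap between the shadows of $p$ and $q$, so that $\ell-2\eta\le\delta\le200$. By (6), the point $(p+q)/2$ is within $\eta+\lambda\delta^2$ of the midpoint of the arc. By (2), its residual is at most $\eta/2+\lambda(\delta+2\eta)^2/8$. So its shadow is within $2\eta+2\lambda\delta^2\le\delta/100$ of the midpoint of the arc.

By Lemma 4.1(c), the new gap lies between $0.48\delta$ and $0.52\delta$. Hence Step 4 makes $O(\Lambda)$ bisections and ends with

$$\ell/3\le\delta\le2\ell.$$

Let $\psi(s)=f(\gamma_{x^0}(s))$. This function is $1$-Lipschitz, and $\psi'$ is $2$-Lipschitz. Let $s_1$ be the parameter of the shadow of the returned point, and $s_2$ that of the other point of the bracket. Write $s_2=s_1+\zeta\delta$ with $\zeta=\pm1$. The definition of a bracket gives $f(x)\le f(x^0)$ and

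$$\zeta\psi'(s_1)\le2\eta. \tag{11}$$

By (10), there is a feasible parameter $s_0$ with $|s_0-s_1|\le3\eta/\mu<\ell/3$.

Suppose first that $V$ is finite at the other point. Then $\psi(s_2)\ge\psi(s_1)-2\eta$, so

$$\zeta\psi'(s_1)\ge-2\eta/\delta-\delta\ge-3\ell.$$

Together with (11), this gives $|\psi'(s_0)|\le4\ell\le\varepsilon$. Thus $\gamma_{x^0}(s_0)$ is $\varepsilon$-stationary.

Suppose now that $V$ is infinite at the other point. Its shadow is then outside $\Omega$. Let $s_*$ be the last feasible parameter on the way from $s_0$ to $s_2$. By Lemma 4.1(c), the tangent cone of $F$ at $\gamma_{x^0}(s_*)$ is contained in the ray generated by $-\zeta t$. By (11), $\zeta\psi'(s_*)\le2\eta+4\ell\le\varepsilon$. So this point is $\varepsilon$-stationary.

In both cases the stationary point is within $2\ell+\eta\le\varepsilon$ of $x$.

Apart from polishing, Steps 2 and 3 use $O(J^2)$ steps of the form (4). In all, $O(J+\Lambda)$ points are polished, and $f$ is evaluated only at these points and at $x^0$. By Lemma 4.1(a), each polishing takes $O(\log\Lambda)$ steps. The bounds follow, since $J=O(\kappa)$ and $\kappa\log\Lambda\le\kappa^2+\log^2\Lambda$. □

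For comparison, we record what can be done without leaving the vicinity of the curve.

**Corollary 6.1.** *Under the same assumptions, an $\varepsilon$-solution can be found with $2^{O(\kappa)}\log\Lambda+O(\Lambda\log\Lambda)$ evaluations, all at points where $\|C(x)\|\le1/L$ in the units of Section 2.*

**Proof.** By Lemmas 5.1 and 5.2, the arc between $b$ and $b'$ has length at most $60J2^J$. Replace each excursion by the single step $z_0=S(p,0,20)$, which advances by between $17$ and $23$. Repeat it, with the polishing and the test of Step 2, until a bracket appears. Then go to Step 4, whose analysis is unchanged. All residuals are at most $10^{-3}$ in the present units, and hence at most $1/L$ in the original ones. □

## 7 A Family of Difficult Problems

From now on all norms are sup-norms, and the constants in $O(\cdot)$ are absolute. The feasible curve will be built in $m$ layers. Each layer turns eight times as fast as the preceding one and carries a random label that depends on its position. A layer becomes visible only when the labels of all earlier layers are nearly correct. The information about the minimizer is placed after the last layer.

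Let $m$ be a large multiple of $8$. Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The variables are

$$x=(u,z,w_1,\dots,w_m,w_{m+1}),$$

where $u$, $z$ and $w_{m+1}$ are scalars and $w_j\in\mathbb R^{m+2}$ for $j\le m$. Thus $n=m^2+2m+3$. The first two coordinates of $w_j$ are regarded as a complex number $\omega_j$.

**Amplitudes.** Put

$$r_1=0,\qquad r_{j+1}=r_j+1+m2^{-j},\qquad Z=r_{m+1}+1\le2m+1.$$

Let $\bar z$ be a smooth nondecreasing function of $z$ that equals $z$ for $z\le Z+1$ and never exceeds $Z+2$. We take its slope to be at most $1$ and its second derivative to be $O(1)$. Define $a_j=\bar z-r_j$. The choice of the $r_j$ ensures that

$$a_1\ge m/2\ \text{ if } a_2>0,\qquad a_j\le3a_{j+1}\ \text{ if } a_{j+2}>0. \tag{12}$$

**Labels.** For $1\le j\le m$ and $k\in\mathbb Z$, let $\xi_{j,k}\in\{-1,1\}^m$, with $\xi_{j,0}=(1,\dots,1)$. For $k\le\theta<k+1$, define

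$$g_j(\theta)=\big(\cos\theta,\ \sin\theta,\ (1-\chi(\theta-k))\,\xi_{j,k}+\chi(\theta-k)\,\xi_{j,k+1}\big).$$

Divide $[4,5)$ into $R=8^{m/8}$ equal half-open *cells*. Select one cell $\nu$, let $\theta_*$ be $8^m$ times its midpoint, and define

$$g_{m+1}(\theta)=\big(2\chi(\theta-\theta_*)-1\big)\arctan(8^{-m}\theta).$$

All the $g_j$ are smooth. They and their first two derivatives are $O(1)$.

**Layers.** Every point *reaches* layer $1$, with $\theta_1=u/m$ and $H_1=0$. A point that reaches layer $j\le m$ *passes* it if

$$a_j>\tfrac12\quad\text{and}\quad\|e_j\|<\tfrac1{10},\qquad\text{where } e_j=w_j/a_j-g_j(\theta_j).$$

Otherwise it *stops* at layer $j$. A point that passes layer $j$ reaches layer $j+1$, with

$$\theta_{j+1}=8\arg\omega_j,\qquad H_{j+1}=H_j+\sum_{l=1}^{m+2}\chi\big(40|e_{j,l}|-1\big).$$

Here we use the value of the argument that lies within $1/4$ of $\theta_j$. At points that reach layer $j\le m+1$, put

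$$G_j=1-\chi\big((m+1)(H_j-1)+j\big),\qquad T_j=a_j\chi(a_j)\,G_j\,g_j(\theta_j). \tag{13}$$

At all other points, put $T_j=0$. Note that $G_j=1$ if $H_j=0$, and $G_j=0$ if $H_j\ge1$.

**The problem.** Let $\varphi:\mathbb R\to[0,Z]$ be smooth, equal to $Z$ on $[0,10m]$ and to $0$ outside $(-4m,14m)$, with $|\varphi'|\le1$ and $|\varphi''|\le1$. Define

$$C(x)=\big(z-\varphi(u),\ w_1-T_1,\ \dots,\ w_{m+1}-T_{m+1}\big), \tag{14}$$

$$f(x)=w_{m+1},\qquad\Omega=\{x:\ 0\le u\le10m\}.$$

The system is triangular, so $M_0$ is a graph over $u$. Let $b$, $x^0$ and $b'$ be its points with $u=-4m$, $u=0$ and $u=14m$. These three points do not depend on $\nu$ or on the labels with $k\ne0$.

Let $P$ be the set on which all components of $C$ except the first vanish. On the chord, all variables other than $u$ are zero, and $C=(-\varphi(u),0,\dots,0)$. Therefore $W\subset P$. By induction on $j$, a point of $P$ with $a_j>0$ reaches layer $j$, with $H_j=0$ and $\theta_j=8^{j-1}u/m$.

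**Lemma 7.1.** *The map $C$ is $C^\infty$, and its first two derivatives are bounded on $\mathbb R^n$ by a polynomial in $m$. There is an absolute $\rho_0>0$ such that they are $O(1)$ within distance $\rho_0$ of $P$.*

**Proof.** The points that reach layer $j$ form an open set, on which (13) is smooth. Suppose that a point stops at a layer $i<j$. If $a_i\le1/2$, then $a_j<0$ nearby. If $\|e_i\|\ge1/10$, then $H_j\ge1$ at all nearby points that reach layer $j$. In both cases,

$$T_j=0\ \text{ in a neighborhood of the point.} \tag{15}$$

So $C$ is smooth. If layer $i$ is passed, then $a_i>1/2$ and $|\omega_i|\ge0.8a_i$. The first two derivatives of $\theta_{i+1}$ are then $O(1/a_i)$, and those of $e_i$ are $O(1)$. Since $0\le a_j\chi(a_j)=O(m)$, the chain rule gives the polynomial bound.

Now consider a ball of radius $\rho_0$ centered at $x\in P$. If $a_j(x)\le-\rho_0$, then $T_j=0$ on the ball. Otherwise $a_i(x)>1-\rho_0$ and $e_i(x)=O(\rho_0)$ for all $i<j$. Locally $\theta_{i+1}$ depends on $\omega_i$ alone, so errors do not accumulate from one layer to the next. Thus $\theta_{i+1}$ and $e_i$ vary by $O(\rho_0)$ on the ball, uniformly in $i$.

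For small $\rho_0$, it follows that the whole ball reaches layer $j$ with $H_j=0$. There $T_j=a_j\chi(a_j)g_j(\theta_j)$. For $j\ge2$, the factor $a_j\chi(a_j)$ is at most $a_{j-1}$, and the derivatives of $\theta_j$ are $O(1/a_{j-1})$. For $j=1$, the factor is $O(m)$ and $\theta_1=u/m$. So the first two derivatives of $T_j$ are $O(1)$. □

Forward substitution in the linearized constraints multiplies angular errors by eight at each layer. The degree of freedom allows us to solve for the angles backward instead.

**Lemma 7.2.** *For every $x\in\mathbb R^n$ and every $c$ with $\|c\|\le1$, the system $A(x)d=c$ has a solution whose norm is bounded by a polynomial in $m$. If $x\in P$, it has a solution of norm $O(1)$.*

**Proof.** Write $c=(c_0,c_1,\dots,c_{m+1})$, and use a dot for derivatives along $d$. Let $k$ be the last layer reached for which $a_k>0$ and $G_k>0$, with $k=0$ if there is none.

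For $j>k$, the function $T_j$ and its derivative vanish at $x$. The argument of $\chi$ in $G_j$ increases by at least $1$ from each layer to the next. So, for $j<k$, we have $G_j=1$ near $x$. We also have $a_j>1$ and, since $H_k<1$, $\|e_j\|<1/20$. The equations before layer $k$ are therefore

$$\dot z=c_0+\varphi'(u)\dot u,\qquad \dot w_j=c_j+g_j(\theta_j)\,\dot{\bar z}+a_jg_j'(\theta_j)\,\dot\theta_j\quad(j<k). \tag{16}$$

If $k\le1$, take $\dot u=0$. Suppose that $k\ge2$. For $j<k$, write $\omega_j=a_j\exp(\mathrm i\theta_j)/\beta_j$, where $|\beta_j-1|\le0.1$. Since $\dot\theta_{j+1}=8\operatorname{Im}(\dot\omega_j/\omega_j)$, equation (16) gives

$$\dot\theta_{j+1}/8=(\operatorname{Re}\beta_j)\,\dot\theta_j+\big((\operatorname{Im}\beta_j)\,\dot{\bar z}+c_j'\big)/a_j, \tag{17}$$

where $c_j'$ is determined by $c_j$ and $x$, and $|c_j'|\le2$.

Treat $\dot z$ as a parameter. Set $\dot\theta_k=0$ and solve (17) for $\dot\theta_{k-1},\dots,\dot\theta_1$. By (12), the numbers $Y_j=a_j|\dot\theta_j|$ satisfy $Y_k=0$ and

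$$0.9\,Y_j\le\tfrac38Y_{j+1}+2+0.1|\dot z|.$$

Hence $Y_j\le4+0.2|\dot z|$. By (12) again, $\dot u=m\dot\theta_1$ satisfies $|\dot u|\le8+0.4|\dot z|$. So $\dot u$ is an affine function of $\dot z$ with slope at most $0.4$ in absolute value. Since $|\varphi'|\le1$, the first equation in (16) has a solution with $|\dot z|\le15$.

In all cases, $\dot u$, $\dot z$ and the $\dot w_j$ with $j<k$ are $O(1)$. For $j>k$, take $\dot w_j=c_j$. If $k\ge1$, take $\dot w_k=c_k+\dot T_k$. The function $T_k$ depends only on variables that precede $w_k$, so Lemma 7.1 gives both of the required bounds. □

We can now verify the assumptions and locate the solutions.

**Lemma 7.3.** *There are absolute constants $K_0$, $L_0$ and $M\ge1$ with the following property. If $L\ge L_0m$, then in the variables $x/(18m)$, with constraints $MC/(18m)$ and objective $f/(18m)$, the problem satisfies Assumptions 2.1–2.4 with constants $K_0$, $L$ and $\mu=2^{-L}$. For $\varepsilon=2^{-L}$, every $\varepsilon$-solution reaches layer $m+1$ and has $8^{-m}\theta_{m+1}$ in the cell $\nu$.*

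**Proof.** The scaled chord has length $1$. Since $W\subset P$, Assumptions 2.1 and 2.2 follow from Lemmas 7.1 and 7.2. Assumption 2.3 holds because $M_0$ is a graph over $u$. This graph has slope $O(8^m)$, which gives Assumption 2.4 for large $L_0$.

On $F$ we have $z=Z$ and $a_{m+1}=1$. Parametrize $F$ by $\theta=\theta_{m+1}\in[0,10\cdot8^m]$. In the unscaled variables, $f=g_{m+1}(\theta)$ and $\|dx/d\theta\|=O(m)$.

The derivative $g_{m+1}'$ is at most $-8^{-m}/101$ for $\theta<\theta_*$, and at least $8^{-m}/101$ for $\theta>\theta_*+1$. The scaling does not change slopes. So, for large $L_0$, every $\varepsilon$-stationary point has $\theta\in[\theta_*,\theta_*+1]$.

An $\varepsilon$-solution is within $18m\varepsilon<\rho_0$ of such a point in the unscaled variables. By the proof of Lemma 7.1, it reaches layer $m+1$ with $|\theta_{m+1}-\theta_*|=O(1)$. This proves the last claim for large $m$. □

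## 8 Large Infeasibility Cannot be Avoided

An algorithm may now evaluate $C$, together with its derivatives of all orders, at any points of $\mathbb R^n$. We choose $\nu$ and the labels $\xi_{j,k}$ with $k\ne0$ independently and uniformly. The output of the algorithm is counted as one more evaluation. Until Theorem 8.1 we use the unscaled problem (14).

An evaluation that reaches layer $j\le m$ *consults* the two labels $\xi_{j,k}$ and $\xi_{j,k+1}$ with $k=\lfloor\theta_j\rfloor$. The labels $\xi_{j,0}$ are regarded as consulted in advance by $x^0$. The *position* of an evaluation at layer $j$ is $p_j=8^{1-j}\theta_j$. Since $|p_{j+1}-p_j|\le8^{1-j}/4$,

$$|p_i-p_j|\le8^{1-j}\qquad\text{for all layers } i\ge j \text{ that are reached.} \tag{18}$$

An evaluation that reaches layer $m+1$ is a *probe* at $p_{m+1}$.

By (15), the answer to an evaluation is determined by the labels it consults and, in the case of a probe, by $\nu$. For a probe outside the cell $\nu$, only the side on which that cell lies matters.

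We call a run *ordinary* if, whenever an evaluation passes a layer, at least one of the two labels it consults there has been consulted before.

**Lemma 8.1.** *The probability that the first $N$ evaluations do not form an ordinary run is at most $Nm2^{-m}$.*

**Proof.** Fix $\nu$ and the random choices of the algorithm, and draw each label when it is first consulted. Suppose that an evaluation reaches layer $j$ and both labels are new. One of them has weight at least $1/2$ in $g_j(\theta_j)$. Reversing one of its signs changes the corresponding coordinate of $g_j(\theta_j)$ by at least $1$. So, given the other label, at most one of its $2^m$ values allows $\|e_j\|<1/10$. Now sum over evaluations and layers. □

The next lemma says that each new region in which the algorithm probes costs $\Omega(m)$ highly infeasible evaluations.

**Lemma 8.2.** *Consider an ordinary run with $N\le R/6$ evaluations, of which at most $Q$ have $\|C(x)\|>m/100$. Its probes meet at most $8Q/m$ cells.*

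**Proof.** We first show that a point with $0\le u\le10m$ and $\|C(x)\|\le m/100$ passes every layer $j\le m/2$. For such a point $z\ge Z-m/100$, so $a_j\ge0.49m$. If it reaches layer $j$ with $H_j=0$, then $e_j=(w_j-T_j)/a_j$ has norm at most $1/49$. It therefore passes layer $j$, and $H_{j+1}=0$.

Each evaluation stops at no more than one layer. So there is a layer $j$ with $m/4<j\le m/2$ at which at most $4Q/m$ evaluations with $0\le u\le10m$ stop. Call these evaluations *roots*.

Take a probe with $p_{m+1}\in[4,5)$. It passes layer $j$, so it shares a label there with an earlier evaluation or with $x^0$. The two values of $\theta_j$ differ by at most $2$. If the earlier evaluation also passes layer $j$, repeat the argument. After at most $N$ repetitions, we arrive at $x^0$ or at an evaluation that stops at layer $j$. By (18), the position $p_j$ of that point differs from the position of the probe by at most

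$$(2N+1)8^{1-j}\le3N/R^2\le1/(2R).$$

The point is not $x^0$, whose position is $0$. By (18) it has $0\le u\le10m$, so it is a root.

Hence all probes in $[4,5)$ are covered by at most $4Q/m$ intervals of length $1/R$. Each interval meets at most two cells. □

**Theorem 8.1.** *There are absolute constants $K_0$ and $c_*>0$ such that, for all sufficiently large $L$, there is a probability distribution on problems (1) with the following properties.*

*(a) The problems have $n=O(L^2)$ variables. They satisfy Assumptions 2.1–2.4 in the sup-norm with constants $K_0$, $L$ and $\mu=2^{-L}$. They share the same linear objective and the same $\Omega$, $x^0$, $b$ and $b'$.*

*(b) Let $\varepsilon=2^{-L}$. For any randomized algorithm, the probability that it returns an $\varepsilon$-solution after at most $2^{c_*L}$ evaluations, of which at most $c_*L^2$ have $\|C(x)\|>c_*$, is at most $2^{-c_*L}$.*

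**Proof.** Let $m$ be the largest multiple of $8$ not exceeding $L/L_0$, and scale the random problem as in Lemma 7.3. This gives (a).

Put $N=\lfloor R/6\rfloor$ and $Q=m^2/64$. Fix the labels and the random choices of the algorithm. Call a cell $\nu$ *favorable* if the corresponding run is ordinary, satisfies the bounds of Lemma 8.2 with these values of $N$ and $Q$, and returns an $\varepsilon$-solution. By Lemma 7.3, such a run probes the cell $\nu$.

For a favorable $\nu$, list the other cells probed before the first probe of $\nu$, in order of first occurrence. For each of them, record whether it lies to the left or to the right of $\nu$. By Lemma 8.2, this binary string has length less than $8Q/m=m/8$.

The string determines $\nu$. Indeed, it supplies everything needed to reproduce the answers before $\nu$ is probed, and $\nu$ is the first new cell probed after the string is exhausted. So fewer than $2^{m/8}$ of the $R=2^{3m/8}$ cells are favorable.

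By Lemma 8.1, the probability of success within the bounds $N$ and $Q$ is therefore at most

$$2^{-m/4}+m2^{-5m/8}.$$

An unscaled residual greater than $m/100$ is greater than $1/1800$ after scaling. Since $m=\Theta(L)$, part (b) follows for a small enough $c_*$. □

**Corollary 8.1.** *Consider the problems satisfying Assumptions 2.1–2.4 in the sup-norm, in any dimension, with $K=K_0$ and $\varepsilon=\mu=2^{-L}$. As $L\to\infty$, the worst-case number of evaluations needed to find an $\varepsilon$-solution with probability at least $1/2$ is $\Theta(L^2)$. If all evaluations must satisfy $\|C(x)\|\le c_*$, it is $2^{\Theta(L)}$.*

**Proof.** Here $\kappa$ and $\Lambda$ are both $\Theta(L)$. The upper bounds are Theorem 6.1 and Corollary 6.1. Both lower bounds follow from Theorem 8.1. □

## 9 Final Remarks

For the problems studied here, the advantage of infeasibility suggested in Ref. 4 is the difference between quadratic and exponential cost. Algorithm 3.1 obtains it by repeatedly leaving the feasible set on purpose, while it evaluates the objective only at nearly feasible points. We do not claim that the merit-function strategy of Ref. 4 achieves the same bound.

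The restriction in Corollary 8.1 concerns all evaluation points, including trial points. A GRG code that restores from very distant trial points is not feasible in this sense. For such a code, Theorem 8.1 says that it must make $\Omega(\kappa^2)$ highly infeasible evaluations or else exponentially many in total.

The sharp orders have been proved in the sup-norm, under regularity on $W$. The gap between polynomial and exponential cost does not depend on these choices. By Lemmas 7.1 and 7.2, the difficult problems have a bounded, Lipschitz and uniformly surjective Jacobian on all of $\mathbb R^n$, with constants polynomial in $n$. The same is then true in the Euclidean norm.

Our constants were chosen to shorten the proofs, and we have not tested the method numerically. We do not know the sharp orders in the Euclidean norm. Nor do we know whether a polynomial bound remains possible, under global regularity, when the points $b$ and $b'$ are unavailable.
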